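# Limits of trimmed location estimation in heavy-tailed functional models

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much can be gained over Gervini's interdistance-based trimmed means in Karhunen–Loève models with unknown components and infinite variance. The scores are independent copies of a Normal scale mixture with finite Fisher information and power tails of index $\nu\in(0,2)$, such as a Cauchy variable. We bound the minimax mean squared error for the center from above and below, uniformly over the eigenvalues. For $d$ equal eigenvalues and sample size $n\to\infty$, the bounds reveal a sharp threshold at $d=n$. If $d/n\to\infty$, suitably weighted trimmed means come arbitrarily close to the minimax risk, constant included. If $d/n$ has a finite limit greater than one, they attain the optimal order. If the limit lies in $(0,1)$, they lose a factor of order $n^{2/\nu-1}$ against an estimator with the same equivariance and asymptotic breakdown point $.50$. This estimator, which is a theoretical construction, satisfies an oracle inequality under every symmetric distribution.

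**Key Words:** Breakdown point; Equivariance; Infinite variance; Minimax risk; Trimmed mean.

## 1 Introduction

Robust estimators for functional data should work without moment assumptions and without a privileged coordinate system. Gervini (2010) met both requirements by trimming observations according to their interdistances. He established equivariance, the breakdown point, and Fisher consistency under symmetry. As a model for heavy-tailed data he proposed Karhunen–Loève expansions with independent scores that may have no moments. We ask how far the accuracy of his trimmed mean can be improved in that model.

Consider $d$ orthogonal components with independent standard Cauchy scores. If the components are known, the coordinatewise median has mean squared error of order $d/n$. But a typical observation has norm of order $d$, so an average of $n$ typical observations has squared error of order $d^2/n$. Which order is attainable when the components are unknown? The answer changes abruptly at $d=n$:

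| Limit of $d/n$ as $n\to\infty$ | Minimax risk | Risk of trimmed means |
|---|---|---|
| in $(0,1)$ | order $1$ | order $n$ |
| in $(1,\infty)$ | order $n$ | order $n$ |
| $\infty$ | $\sim 2d^2/(\pi n)$ | within any factor $1+\varepsilon$ of minimax, for suitable weights |

Related questions have been studied by several authors. Novikov et al. (2023) obtain nearly Gaussian accuracy, even under contamination, for symmetric product distributions. They use a coordinatewise Huber loss, so the coordinates must be known. Bočinec and Nagy (2025) bound the error of the halfspace median, which needs no coordinates, in a family that includes the Cauchy example. Their bound there corresponds to squared error $d^2/n$. Chen and Cherapanamjeri (2023) show that *affine* equivariance has a statistical cost under finite variance. Our concern is the weaker requirement of unitary equivariance. Under finite variance it is compatible with the order $d/n$, as the sample mean shows.

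We prove two general results. The first is a lower bound that holds for all Normal scale mixture scores. The second holds for all symmetric distributions: one estimator matches, up to a constant, the error bound for coordinatewise estimation along the best $(1-\delta)n$ orthogonal directions, with the remaining directions treated as a block. Together they locate the threshold.

The model and the estimators are defined in Section 2. The two general results are stated in Section 3, and their consequences for minimax risk and trimming in Section 4. Section 5 works out the Cauchy case. All proofs are in the Appendix.

## 2 Model and estimators: definition

Let $\mathcal H$ be a separable infinite-dimensional real Hilbert space. Let $X_1,\dots,X_n$ be independent copies of

$$X=\mu+\sum_{k\ge1}\lambda_k^{1/2}Z_k\phi_k. \tag{1}$$

Here the $\phi_k$ are orthonormal, $\lambda_1\ge\lambda_2\ge\dots\ge0$, the $Z_k$ are independent copies of $Z$, and the series converges almost surely. We use two conditions on the scores.

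**(A)** $Z=\omega\xi$, where $\omega>0$ is independent of $\xi\sim N(0,1)$.

**(B)** $Z$ has finite Fisher information for location, and $t^\nu P(|Z|>t)$ has a finite positive limit as $t\to\infty$, for some $\nu\in(0,2)$.

Student's $t_\nu$ and the symmetric $\nu$-stable laws, with $\nu<2$, satisfy both. The minimax risk is

$$M_n=\inf_T\ \sup_{\mu,\{\phi_k\}}E\|T-\mu\|^2,$$

where the estimator $T$ may use the $\lambda_k$ and the law of $Z$. We call $T$ *equivariant* if it commutes with the maps $x\mapsto a\mathfrak Ux+b$, for $a\neq0$, $\mathfrak U$ unitary and $b\in\mathcal H$.

Gervini's estimator depends on $\alpha,\beta\in(0,1/2]$ and on a bounded non-increasing function $g$ that is positive on $[0,1-\beta)$ and zero on $[1-\beta,1]$. The radius $r_i$ is the $\lceil\alpha n\rceil$th smallest of $\|X_l-X_i\|$, $1\le l\le n$. The trimmed mean is

$$\hat\mu_g=\frac{\sum_iw_iX_i}{\sum_iw_i},\qquad w_i=g\{\operatorname{rank}(r_i)/n\}.$$

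Ties are broken by index throughout.

To define the competing estimator, fix $\delta\in(0,1)$ and put, for large $n$,

$$s=\lfloor\delta n/10\rfloor,\quad m=n-10s,\quad N=n-4s,\quad p=\tfrac12e^{-100/\delta},\quad q=p^2/16 .$$

A *splitting* is a list $v_1,\dots,v_m\in\mathcal H$ such that $\sum_j\langle v_j,x\rangle^2\le\|x\|^2$ for all $x$. It defines operators

$$A_jx=\langle v_j,x\rangle\quad(1\le j\le m),\qquad A_0=\Big(I-\sum_jv_j\otimes v_j\Big)^{1/2},$$

which satisfy $\sum_{j=0}^mA_j^*A_j=I$. The *split estimator* $\tilde\mu$ is obtained in four steps.

1. For each splitting, let $\rho_j$ be the minimum over $i\le N$ of the $(n-5s)$th smallest of $\|A_j(X_l-X_i)\|$, $l\le N$. Among splittings in the span of $\{X_l-X_1:l\le N\}$, choose one that minimizes $\sum_{j=0}^m\rho_j^2$.

2. Arrange the next $2s$ observations in pairs $(X,X')$. Let $t_j$ be the $\lceil qs/2\rceil$th smallest of the $s$ values $\|A_j(X-X')\|/2$.

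3. Arrange the last $2s$ observations in pairs, with midpoints $Y_1,\dots,Y_s$. Let $\theta_j$ minimize $\sum_i(t_j^2+\|A_jY_i-\theta\|^2)^{1/2}$, and put $\bar\theta=\sum_jA_j^*\theta_j$.

4. Take the smallest closed ball that is centered at an observation and contains at least $h=\lceil n/2+n^{3/4}\rceil$ observations. Let $\tilde\mu$ be the point of this ball nearest to $\bar\theta$.

Step 1 minimizes a continuous function on a compact set. We select the lexicographically first minimizer in the Gram–Schmidt coordinates of $X_2-X_1,\dots,X_N-X_1$. If the minimizers in Step 3 form a segment, we select its midpoint. With these choices every step is equivariant, and hence so is $\tilde\mu$.

Step 3 combines the familiar ideas of Huber estimation and Hodges–Lehmann midpoints. Step 4 uses the smallest-radius rule discussed by Hsu and Sabato (2016). The gain comes from Step 1, where the radii are used to choose coordinates.

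## 3 Finite sample properties: lower bound and oracle inequality

The lower bound is expressed in terms of

$$J_k=E\Big[\Big(\sum_{j\ge k}\lambda_jZ_j^2\Big)^{-1}\Big]\in(0,\infty].$$

**Proposition 1** *Assume model (1) and condition (A).*

*(a) Every equivariant estimator satisfies $E\|T-\mu\|^{-2}\le nJ_n$.*

*(b) The minimax risk over all estimators satisfies $M_n\ge1/(nJ_n)$.*

*(c) Let $T=\sum_ia_iX_i$, with arbitrary random weights such that $\sum_ia_i=1$ and $\sum_ia_i^2\le\Lambda/n$ for a constant $\Lambda$. Then $E\|T-\mu\|^2\ge1/(4nJ_k)$, where $k=\lceil\{1-1/(4\Lambda)\}n\rceil$.*

Thus $J_n$ plays the part of the information in the Cramér–Rao inequality. The bound is not caused by rare samples, since (a) gives $P\{\|T-\mu\|^2\le t/(nJ_n)\}\le t$ when $J_n<\infty$. Its origin is geometric. An equivariant estimator lies in the affine hull of the sample, and the components beyond the first $n-1$ keep that hull away from $\mu$.

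The next result does not assume model (1).

**Proposition 2** *The split estimator has asymptotic breakdown point $.50$. Moreover, there are constants $C$ and $n_0$, depending only on $\delta$, with the following property. Let $X$ have any distribution symmetric about $\mu$. Let $u_1,\dots,u_l$, with $l\le m$, be orthonormal vectors spanning $\mathcal F$. Suppose $a_0,\dots,a_l\ge0$ satisfy*

$$P\{\operatorname{dist}(X-\mu,\mathcal F)>a_0\}\le\frac\delta{40},\qquad P\{|\langle u_j,X-\mu\rangle|>a_j\}\le\frac\delta{40}\quad(1\le j\le l).$$

*Then for $n\ge n_0$ there is an event $\mathcal E$, of probability at least $1-e^{-\sqrt n/2}$, such that*

$$E\{\|\tilde\mu-\mu\|^2\,\mathbb I_{\mathcal E}\}\le\frac Cn\sum_{j=0}^la_j^2 .$$

The estimator knows neither the $u_j$ nor the $a_j$. The number of directions can be as large as $m\ge(1-\delta)n$, and this is what makes the threshold sharp.

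## 4 Minimax risk and efficiency of trimmed means

Under (B) both bounds can be evaluated. Define

$$\Psi(x)=\sum_{k\ge1}\lambda_k+\Big(\sum_{k>x}\lambda_k^{\nu/2}\Big)^{2/\nu}.$$

**Proposition 3** *Assume (1), (A), (B) and $\sum_k\lambda_k^{\nu/2}<\infty$. For $n\ge n_0$,*

$$c\,\frac{\Psi(n)}n\ \le\ M_n\ \le\ \sup_{\mu,\{\phi_k\}}E\|\tilde\mu-\mu\|^2\ \le\ C\,\frac{\Psi\{(1-\delta)n\}}n .$$

*Here $c>0$ depends only on the law of $Z$, and $C$ and $n_0$ depend only on that law and on $\delta$.*

The first term of $\Psi$ gives the order of the risk when the $\phi_k$ are known. The second term is the cost of not knowing them. For the first $(1-\delta)n$ components that cost is only a constant factor.

We now compare with trimming in the model

$$\lambda_1=\dots=\lambda_d=1,\qquad\lambda_k=0\quad(k>d), \tag{2}$$

where $d$ grows with $n$. By (B) and the stable limit theorem, $d^{-2/\nu}\sum_{k\le d}Z_k^2$ converges in law to a positive $(\nu/2)$-stable variable $S$. Its distribution function $F$ is continuous, and strictly increasing on $(0,\infty)$.

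**Proposition 4** *Assume (1), (2), (A) and (B), and fix $\alpha$, $\beta$ and $g$. If $n\to\infty$ and $\liminf d/n>0$, then*

$$\frac n{d^{2/\nu}}\,E\|\hat\mu_g-\mu\|^2\ \longrightarrow\ V(g)=\frac{\int_0^1g(u)^2F^{-1}(u)\,du}{\{\int_0^1g(u)\,du\}^2}.$$

The risk of a trimmed mean therefore shows no transition at $d=n$. The minimax risk does.

**Proposition 5** *Assume (1), (2), (A) and (B), and let $n\to\infty$ with $d/n\to\gamma$.*

*(a) If $\gamma=\infty$, then $nd^{-2/\nu}M_n\to1/E(S^{-1})=\inf_{\beta,g}V(g)$.*

*(b) If $1<\gamma<\infty$, then $M_n$ and the risk of every fixed trimmed mean are of exact order $n^{2/\nu-1}$.*

*(c) If $0<\gamma<1$, then $M_n$ is of exact order $1$, and $\tilde\mu$ attains this order when $\delta<1-\gamma$. The risk of every fixed trimmed mean is of exact order $n^{2/\nu-1}$.*

Near the threshold, a better outlyingness measure cannot repair the loss in (c). Suppose $7/8<\gamma<1$. By Proposition 1(c) with $\Lambda=2$ and inequality (9) below, every average of at least half the observations has risk at least $cn^{2/\nu-1}$. This holds even if the observations are selected with knowledge of $\mu$.

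These results have some limitations. The risks refer to uncontaminated samples, and we do not determine the order of $M_n$ when $d/n\to1$. Also, $\tilde\mu$ requires a non-convex minimization, and its constants are exponential in $1/\delta$. Its purpose is to show what is statistically possible.

## 5 Examples

Let $Z$ be standard Cauchy. Then $Ee^{-a^2Z^2/2}=Ee^{-a|\xi|}$ for $a\ge0$, so $Ee^{-t^2S/2}=e^{-t\sqrt{2/\pi}}$ and $S$ is distributed as $2/(\pi\xi^2)$. In model (2) with $d/n\to\infty$, Proposition 5 gives

$$M_n\sim\frac{2d^2}{\pi n}.$$

For hard rejection, $g=\mathbb I_{[0,1-\beta)}$, the ratio of $M_n$ to the risk of $\hat\mu_g$ tends to

$$\frac{(1-\beta)^2}{2\Phi'(z)/z-(1-\beta)},\qquad z=\Phi^{-1}\Big(\frac{1+\beta}2\Big),$$

where $\Phi$ is the standard Normal distribution function. This efficiency is about $.28$ for $\beta=.20$ and $.57$ for $\beta=.50$. Efficiencies near one are obtained by truncating $g=1/F^{-1}$, which weights observations by their inverse squared norms. The same weighting underlies the test of Feng et al. (2021) for elliptical data.

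As a second example, keep the Cauchy scores and let $\lambda_k=1/\{k(k+1)\}$ for $k\le d$ and $\lambda_k=0$ otherwise. With $d=1000$ this is a simulation model in the 2012 revision of Gervini's paper. The two sides of Proposition 3 now have the same order. For $n\ge n_0$, uniformly in $d$,

$$M_n\asymp\frac{1+\{\log^+(d/n)\}^2}{n}.$$

## Appendix

We use the Hoeffding, bounded differences and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities in their usual forms. We also use the following consequence of symmetrization and contraction (Boucheron et al. 2013, chap. 11). If $U_1,\dots,U_n$ are independent copies of a bounded random element $U$, and $\chi$ is 1-Lipschitz with $\chi(0)=0$, then

$$E\sup_{\|u\|\le1}\sum_i\chi(\langle u,U_i\rangle)\le n\sup_{\|u\|\le1}(E\langle u,U\rangle^2)^{1/2}+2(nE\|U\|^2)^{1/2}. \tag{3}$$

Write $\sigma_j=\lambda_j^{1/2}$ and $L(a)=Ee^{-a^2Z^2/2}$. Since $\int_0^\infty te^{-t^2x^2/2}dt=x^{-2}$,

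$$J_k=\int_0^\infty t\prod_{j\ge k}L(t\sigma_j)\,dt. \tag{4}$$

### Proof of Proposition 1

We first show that every subspace $\mathcal W$ of dimension at most $k-1$ satisfies

$$E\{\operatorname{dist}(X-\mu,\mathcal W)^{-2}\}\le J_k. \tag{5}$$

The argument is modeled on comparisons for sections of $\ell_p$ balls (Meyer and Pajor 1988; see also Eskenazis et al. 2018). It uses the geometric Brascamp–Lieb inequality (Ball 1989) in Gaussian form. Suppose unit vectors $e_j$ and numbers $p_j>0$ satisfy $\sum p_je_j\otimes e_j=I$ in a Euclidean space, and $\Gamma$ is standard Normal in that space. Then, for non-negative $f_j$,

$$E\prod_jf_j(\langle e_j,\Gamma\rangle)^{p_j}\le\prod_j\{Ef_j(\xi)\}^{p_j}.$$

Fix $r\ge k$. Let $Q$ be the projection on $\operatorname{span}(\phi_1,\dots,\phi_r)\cap\mathcal W^\perp$, and put $p_j=\|Q\phi_j\|^2$. Then $0\le p_j\le1$ and $\sum_{j\le r}(1-p_j)\le k-1$. For $p_j>0$ write $Q\phi_j=p_j^{1/2}e_j$, so that $\sum p_je_j\otimes e_j=Q$.

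The characteristic function of $Z$ is $\psi(z)=Ee^{-\omega^2z^2/2}$. Jensen's inequality gives $\psi(p_j^{1/2}z)\le\psi(z)^{p_j}$. With $\Gamma$ standard Normal in the range of $Q$,

$$Ee^{-t^2\|Q(X-\mu)\|^2/2}=E\prod_{j:\,p_j>0}\psi(t\sigma_jp_j^{1/2}\langle e_j,\Gamma\rangle)\le\prod_{j\le r}L(t\sigma_j)^{p_j}\le\prod_{j=k}^rL(t\sigma_j).$$

The last step holds because $-\log L(t\sigma_j)$ is non-negative and non-increasing in $j$. Now use $\operatorname{dist}(X-\mu,\mathcal W)\ge\|Q(X-\mu)\|$, let $r\to\infty$, and integrate as in (4). This proves (5).

*(a)* We may assume $J_n<\infty$. Then $\lambda_n>0$. As the scores have a density, the Gram matrix $G$ of the $X_i-\mu$ is almost surely invertible. The distance $D$ from $\mu$ to the affine hull of the sample satisfies

$$D^2=\min_{\mathbf 1^\top a=1}a^\top Ga=(\mathbf 1^\top G^{-1}\mathbf 1)^{-1}.$$

The law of $G$ is invariant under sign changes of the $X_i-\mu$. Averaging over these gives $ED^{-2}=E\operatorname{tr}G^{-1}$. The $i$th diagonal entry of $G^{-1}$ is the inverse squared distance from $X_i-\mu$ to the span of the others, as in the negative second moment identity of Tao and Vu (2010). Hence (5) yields

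$$ED^{-2}=E\operatorname{tr}G^{-1}\le nJ_n. \tag{6}$$

Reflection in the affine hull fixes the sample, so an equivariant estimator lies in that hull (a known fact; see Hubert et al. 2026). Thus $\|T-\mu\|\ge D$.

*(b)* Again assume $J_n<\infty$, and let $T$ have maximum risk $R<\infty$. Fix $r\ge n$, $b>0$ and an orthonormal sequence $e_0,e_1,\dots$. Let $\Pi$ project on $\operatorname{span}(e_0,\dots,e_r)$. For an orthogonal map $O$ of this span, take $\mu=bOe_0$, $\phi_j=Oe_j$ for $j\le r$, and $\phi_j=e_j$ for $j>r$. The observations are then $Ox_i+y_i$, where

$$x_i=be_0+\sum_{j=1}^r\sigma_jZ_{ij}e_j,\qquad y_i=\sum_{j>r}\sigma_jZ_{ij}e_j .$$

Let $\bar T(x)$ be the average of $O^{-1}\Pi T(Ox+y)$ over $y$ and Haar-distributed $O$. It exists for almost every $x$, and $E\|\bar T(x)-be_0\|^2\le R$ by Jensen's inequality. It commutes with orthogonal maps, so it lies in the linear span of the $x_i$.

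Let $G^{(r)}$ be the Gram matrix of the $x_i-be_0$. Then

$$R\ge E\min_a\{b^2(1-\mathbf 1^\top a)^2+a^\top G^{(r)}a\}=E\big[\{b^{-2}+\mathbf 1^\top(G^{(r)})^{-1}\mathbf 1\}^{-1}\big].$$

As $b,r\to\infty$, the integrand increases to $D^2$. By (6), $R\ge ED^2\ge1/ED^{-2}\ge1/(nJ_n)$.

*(c)* Assume $J_k<\infty$, and put $\eta=1/(4\Lambda J_k)$ and $H=\mathbf 1^\top(G+\eta I)^{-1}\mathbf 1$. Let $G_k$ be the leading $k\times k$ block of $G$. Sign averaging, eigenvalue interlacing, and (6) for $k$ observations give

$$EH=E\operatorname{tr}(G+\eta I)^{-1}\le\frac{n-k}\eta+E\operatorname{tr}G_k^{-1}\le2nJ_k .$$

By Cauchy–Schwarz, $1=(\mathbf 1^\top a)^2\le H(\|T-\mu\|^2+\eta\Lambda/n)$. Take square roots and expectations, and apply Cauchy–Schwarz again. This gives

$$E\|T-\mu\|^2\ge\frac1{EH}-\frac{\eta\Lambda}n\ge\frac1{4nJ_k}. \qquad\blacksquare$$

### Proof of Proposition 2

Suppose $h$ observations lie within distance $R$ of a point $z$. The ball in Step 4 then has radius at most $2R$. It contains one of those observations, since $2h>n$. Therefore

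$$\|\tilde\mu-z\|\le5R. \tag{7}$$

So replacing $n-h$ observations cannot cause breakdown. The ratio $(n-h)/n$ tends to $1/2$, the largest value possible under translation equivariance.

For the oracle inequality, take $\mu=0$ and put $W=\sum a_j^2$. Constants now depend only on $\delta$. We take $n$ large, so that in particular $s\ge\max(2,\delta n/20)$. Call an event *likely* if it fails with probability at most $Ce^{-cn}$. We will intersect $O(n)$ such events.

*(i) The minimum in Step 1.* By Hoeffding's inequality, it is likely that each bound $a_j$ is exceeded by at most $s$ of the first $N$ observations. The splitting $(u_1,\dots,u_l,0,\dots,0)$ then has $\rho_j\le2a_j$ for $j\le l$ and $\rho_j=0$ otherwise. Projecting its vectors on the span used in Step 1 gives a splitting with the same $\rho_j$. Hence the selected splitting satisfies $\sum\rho_j^2\le4W$.

*(ii) Reduction to finite dimension.* Let $\Omega=\{x:\operatorname{dist}(x,\mathcal F)\le a_0\}$. Consider the component of $X\,\mathbb I_\Omega(X)$ orthogonal to $\mathcal F$. Its second moment operator has trace at most $a_0^2$. Enlarge $\mathcal F$ by the $s$ leading eigenvectors of this operator, and let $\Pi$ be the projection on the enlarged space. Then $\Pi$ has rank at most $n-9s$, and $U=(X-\Pi X)\mathbb I_\Omega(X)$ satisfies

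$$\|U\|\le a_0,\qquad E\langle u,U\rangle^2\le a_0^2/s\quad(\|u\|\le1).$$

Put $b=Ka_0/\sqrt n$. For a large constant $K$, it is likely that for all $\|u\|\le1$ simultaneously, at most $s$ indices $i\le N$ have $|\langle u,U_i\rangle|>b$.

This is trivial if $a_0=0$. Otherwise take $\chi(z)=\min(|z|,b)$. The count is at most $\sup_u\sum_i\chi(\langle u,U_i\rangle)/b$. By (3), this has mean at most $n(\sqrt{n/s}+2)/K$, which is at most $s/2$ for large $K$. The bounded differences inequality proves the claim.

*(iii) Slabs.* We claim it is likely that every set

$$B=\Omega\cap\{x:|\langle u,\Pi x\rangle-z|\le t\}$$

containing at least $n-7s$ of the first $N$ observations has probability at least $p$. We use double sampling with a long second sample, as in Komlós et al. (1992).

Extend $X_1,\dots,X_N$ by fresh observations to a sample of size $M=\lfloor n/p\rfloor$. Suppose some $B$ violates the claim. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $3n$ of the $M$ points.

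Put $k=n-8s$. The trace of $B$ on $M$ points is determined by $2M$ homogeneous linear inequalities in $(\Pi u,z,t)$, a vector of dimension at most $k$. By Sauer's lemma there are at most $(2eM/k)^k$ traces. Under a random permutation, a fixed trace of size at most $3n$ occupies at least $k+s$ of the first $N$ positions with probability at most $2^n(3n/M)^{k+s}$. So the claim fails with probability at most

$$2\Big(\frac{2eM}k\Big)^k2^n\Big(\frac{3n}M\Big)^{k+s}\le2(12e)^n(2p)^s\le2e^{-n}.$$

*(iv) Population radii of the selected splitting.* Fix $X_1,\dots,X_N$ in the events above, and let $X$ be a new observation.

For $j\ge1$, there is a $z$ such that at least $n-5s$ observations satisfy $|\langle v_j,X_i\rangle-z|\le\rho_j$. Discard those outside $\Omega$ and those with $|\langle v_j,U_i\rangle|>b$. Since $\|v_j\|\le1$, at least $n-7s$ remain. By (iii),

$$P\{X\in\Omega,\ |\langle v_j,\Pi X\rangle-z|\le\rho_j+b\}\ge p .$$

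Chebyshev's inequality for $\langle v_j,U\rangle$ now gives $P(|A_jX-z|\le\rho_j+Ca_0/\sqrt n)\ge p/2$.

For $j=0$, put $t=\rho_0+a_0$. There is a $z\in\mathcal H$ such that at least $n-6s$ observations lie in $\Omega$ and satisfy $\|A_0\Pi X_i-z\|\le t$. Let $\Gamma$ be standard Normal in the finite-dimensional space spanned by $z$ and the range of $A_0\Pi$. Put $K'=(2n/s)^{1/2}$.

The expected number of those observations with $|\langle\Gamma,A_0\Pi X_i-z\rangle|>K't$ is at most $s/2$. With probability at least $1/2$ that number is at most $s$, and then (iii) applies. Hence, jointly over $X$ and $\Gamma$,

$$P\{X\in\Omega,\ |\langle\Gamma,A_0\Pi X-z\rangle|\le K't\}\ge p/2 .$$

A vector $y$ of this space with $\|y\|>4K't/p$ has $P(|\langle\Gamma,y\rangle|\le K't)\le p/4$. It follows that $P(\|A_0X-z\|\le4K't/p+a_0)\ge p/4$.

Thus each $A_jX$ falls with probability at least $p/4$ in a ball of some radius $R_j$, where

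$$\sum_{j=0}^mR_j^2\le C\Big(\sum_j\rho_j^2+a_0^2\Big)\le CW .$$

*(v) Steps 2 and 3.* By (iv), $P\{\|A_j(X-X')\|/2\le R_j\}\ge q$. By DKW, it is likely that the empirical distribution function in Step 2 is within $q/4$ of the true one. Then $t_j\le R_j$, and the true distribution function at $t_j$ is at least $q/4$.

Condition also on the observations of Step 2. By symmetry, $Y_i$ has the law of $(X-X')/2$. So it is likely that a fraction at least $\kappa=q/8$ of the $Y_i$ satisfy $\|A_jY_i\|\le t_j$. With $0/0=0$, define

$$\zeta_j=\frac1s\sum_{i=1}^s\frac{A_jY_i}{(t_j^2+\|A_jY_i\|^2)^{1/2}} .$$

The summands are independent, symmetric and of norm at most one. So the conditional mean of $\|\zeta_j\|^2$ is at most $1/s$. By bounded differences, it is likely that $\|\zeta_j\|<\kappa/24$.

Let $f$ be the objective of Step 3 divided by $s$. For $t>0$, the function $y\mapsto(t^2+\|y\|^2)^{1/2}$ is convex, with Hessian at least $I/(12t)$ on $\|y\|\le2t$. Hence, if $t_j>0$,

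$$f(\theta)-f(0)\ge-\|\zeta_j\|\,\|\theta\|+\frac{\kappa\|\theta\|^2}{24t_j}\qquad(\|\theta\|\le t_j).$$

The right side is positive when $\|\theta\|=t_j$. By convexity $\theta_j$ lies inside that sphere, and so $\|\theta_j\|\le24t_j\|\zeta_j\|/\kappa$. If $t_j=0$, then $f(\theta)-f(0)\ge(\kappa-\|\zeta_j\|)\|\theta\|$. In that case $\theta_j=0$ and the same bound holds.

The map $x\mapsto(A_jx)_j$ is an isometry, so on the likely events

$$\|\bar\theta\|^2\le\sum_j\|\theta_j\|^2\le(24/\kappa)^2\sum_jR_j^2\|\zeta_j\|^2 .$$

The right side has conditional mean at most $CW/n$.

*(vi) Step 4.* Projection on a ball containing $0$ does not increase the norm. Suppose the selected ball, centered at $X_i$, misses $0$. Then at least $h-1$ other observations have positive inner product with $X_i$. Given $X_i$, each other observation has this property with probability at most $1/2$. By Hoeffding's inequality and a union bound over $i$, the ball misses $0$ with probability at most $ne^{-\sqrt n}$.

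Let $\mathcal E$ be the event that the ball contains $0$ and all the likely events occur. Its complement has probability at most $ne^{-\sqrt n}+Cne^{-cn}\le e^{-\sqrt n/2}$ for $n\ge n_0$. $\blacksquare$

### Proof of Proposition 3

Put $\tau_k=(\sum_{j\ge k}\sigma_j^\nu)^{1/\nu}$.

*Lower bound.* Fix the $\phi_j$. The $j$th coordinates of the sample have Fisher information $nI_Z/\lambda_j$, where $I_Z$ is the information of $Z$. Apply the van Trees inequality (Gill and Levit 1995) with independent, increasingly diffuse priors on finitely many coordinates. Letting their number grow gives $M_n\ge\sum_j\lambda_j/(nI_Z)$.

By (B), $1-L(a)\ge(1-e^{-1/2})P(|Z|>1/a)\ge ca^\nu$ for $0<a\le1$. Finite information implies a bounded density, so $L(a)\le C/a$. Also, $L$ is continuous and less than one on $(0,\infty)$. Hence, for some $c_1>0$,

$$L(a)\le(1+a^\nu)^{-c_1}\qquad(a\ge0).$$

Define $K$ by $c_1K^\nu=3/\nu$, and suppose $\tau_k>K\sigma_k$. Put $b=\tau_k/K$. By concavity, $\log(1+t^\nu\sigma_j^\nu)\ge(\sigma_j/b)^\nu\log(1+t^\nu b^\nu)$ for $j\ge k$. Summing over $j$ gives

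$$\prod_{j\ge k}L(t\sigma_j)\le\{1+(t\tau_k/K)^\nu\}^{-3/\nu}. \tag{8}$$

By (4),

$$J_k\le C\tau_k^{-2}\qquad\text{whenever }\tau_k>K\sigma_k. \tag{9}$$

If $\tau_n>K\sigma_n$, Proposition 1(b) gives $M_n\ge c\tau_n^2/n$. Otherwise $\tau_n^2\le K^2\lambda_1$, and the van Trees bound gives the same conclusion. Since $\Psi(n)\le\sum\lambda_j+\tau_n^2$, the lower bound follows.

*Upper bound.* Integrating the tail bound in (B) gives $E\min(a^2Z^2,1)\le Ca^\nu$ for all $a>0$. Therefore

$$P\Big(\sum_{j\ge k}\lambda_jZ_j^2>t^2\Big)\le\sum_{j\ge k}E\min(\lambda_jZ^2/t^2,1)\le C(\tau_k/t)^\nu. \tag{10}$$

Apply Proposition 2 with $l=m$, $u_j=\phi_j$, $a_j=C\sigma_j$ and $a_0=C\tau_{m+1}$. The event $\mathcal E$ contributes at most $C\Psi(m)/n$ to the risk.

Let $R_{(k)}$ be the $k$th smallest of the $\|X_i-\mu\|$. For fixed $\eta>0$, $k\le(1-\eta)n$ and large $t$, (10) implies

$$P(R_{(k)}>t\tau_1)\le2^n(Ct^{-\nu})^{\eta n}. \tag{11}$$

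So every fixed moment of $R_{(k)}/\tau_1$ is bounded for large $n$, uniformly in the eigenvalues. By (7), $\|\tilde\mu-\mu\|\le5R_{(h)}$. Cauchy–Schwarz then bounds the contribution of $\mathcal E^c$ by $C\tau_1^2e^{-\sqrt n/4}$.

Hölder's inequality gives $\tau_1^2\le Cn^{2/\nu-1}\Psi(m)$, so this contribution is also at most $C\Psi(m)/n$. Finally, $m\ge(1-\delta)n$ and $\Psi$ is non-increasing. $\blacksquare$

### Proof of Proposition 4

Take $\mu=0$, divide the observations by $d^{1/\nu}$, and put $R_i=\|X_i\|$. Now $\tau_1=1$, and we must show that $nE\|\hat\mu_g\|^2\to V(g)$.

Let $f$ be bounded with bounded support. The law of $U=f(R_1)X_1$ is invariant under permutations and sign changes of the $d$ coordinates. Hence $E\langle u,U\rangle^2\le\|u\|^2E\|U\|^2/d$. Since $n/d$ is bounded, (3) gives

$$E\sup_{\|u\|\le1}\sum_i|f(R_i)\langle u,X_i\rangle|\le C\,[nE\{f(R_1)^2R_1^2\}]^{1/2}. \tag{12}$$

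*Uniform integrability.* Put $\eta=\min(\alpha,\beta)/2$, $k=\lceil(1-\eta)n\rceil$ and $R^\circ=R_{(k)}$. Since $k\ge\lceil\alpha n\rceil$ and $k+\lceil\alpha n\rceil>n$, we have $|r_i-R_i|\le R^\circ$ for all $i$. At least $k$ radii are at most $2R^\circ$. So $w_i>0$ implies $r_i\le2R^\circ$ and $R_i\le3R^\circ$.

Choose $K$ with $F(K^2)>1-\eta$. Then $P(R^\circ>K)\le e^{-cn}$ for large $n$. Note that $n^{-1}\sum w_i\to\int g>0$. On $\{R^\circ\le K\}$,

$$\sqrt n\,\|\hat\mu_g\|\le Cn^{-1/2}\sup_{\|u\|\le1}\sum_i|\langle u,X_i\rangle|\,\mathbb I\{R_i\le3K\}.$$

The right side has bounded fourth moment, by (12) and bounded differences. On the exponentially unlikely complement we use $\|\hat\mu_g\|\le3R^\circ$, whose eighth moment is bounded by (11). Thus $n\|\hat\mu_g\|^2$ is uniformly integrable, and it suffices to prove convergence in probability.

*The ranks.* For each $K'$ we have $E[\langle y,X\rangle^2\,\mathbb I\{\|X\|\le K'\}]\le\|y\|^2K'^2/d$. So $\langle y,X\rangle\to0$ in probability, uniformly over $\|y\|\le5K$. As $F$ is continuous,

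$$\sup_{\|y\|\le5K}\ \sup_x\big|P(\|X-y\|^2\le x+\|y\|^2)-F(x)\big|\to0 .$$

Apply DKW conditionally on each $X_i$, and take a union bound. This gives

$$\Delta=\max_{R_i\le5K}|r_i^2-R_i^2-F^{-1}(\alpha)|\to0\quad\text{in probability}.$$

Suppose $R^\circ\le K$ and $R_i\le3K$. Every $l$ with $R_l>5K$ then has $r_l>4K\ge r_i$. So the rank of $r_i$ lies between $\#\{l:R_l^2<R_i^2-2\Delta\}$ and $\#\{l:R_l^2\le R_i^2+2\Delta\}$. Consequently

$$\max_{R_i\le3K}|\operatorname{rank}(r_i)/n-F(R_i^2)|\to0\quad\text{in probability}.$$

*The limit.* Put $\bar w_i=g\{F(R_i^2)\}$, which vanishes for $R_i>K$. Extend $g$ outside $[0,1]$ by its endpoint values. For $\varepsilon>0$, with probability tending to one, every $i$ satisfies

$$|w_i-\bar w_i|\le f_\varepsilon(R_i):=\big[g\{F(R_i^2)-\varepsilon\}-g\{F(R_i^2)+\varepsilon\}\big]\,\mathbb I\{R_i\le3K\}.$$

Since $F(R_1^2)$ is asymptotically uniform and $g$ is monotone, $\limsup Ef_\varepsilon(R_1)^2\le2\varepsilon g(0)^2$. Applying (12) and letting $\varepsilon\to0$ shows that $n^{-1/2}\sum(w_i-\bar w_i)X_i\to0$ in probability.

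The vectors $\bar w_iX_i$ are independent, symmetric and bounded. In the expansion of $n^{-1}\|\sum\bar w_iX_i\|^2$, the diagonal part converges in probability to $\int g^2F^{-1}$. The off-diagonal part has mean zero and variance at most $2E\langle\bar w_1X_1,\bar w_2X_2\rangle^2\le C/d$. Dividing by $(n^{-1}\sum w_i)^2$ completes the proof. $\blacksquare$

### Proof of Proposition 5

In model (2), $\Psi(x)=d+\{(d-\lfloor x\rfloor)^+\}^{2/\nu}$. Parts (b) and (c) therefore follow from Propositions 3 and 4.

For (a), put $d'=d-n+1$, so that $d'/d\to1$. By (4) and dominated convergence, with the bound (8),

$$d'^{\,2/\nu}J_n=\int_0^\infty t\,L(td'^{-1/\nu})^{d'}dt\ \longrightarrow\ \int_0^\infty t\,Ee^{-t^2S/2}\,dt=E(S^{-1})<\infty .$$

Propositions 1(b) and 4 now give

$$\frac1{E(S^{-1})}\le\liminf\frac{nM_n}{d^{2/\nu}}\le\limsup\frac{nM_n}{d^{2/\nu}}\le\inf_{\beta,g}V(g).$$

Take $g_\beta(u)=\min\{1/F^{-1}(u),1/\beta\}\,\mathbb I\{u<1-\beta\}$, with $g_\beta(0)=1/\beta$. This function meets the conditions of Section 2, and $g_\beta^2F^{-1}\le g_\beta$. Hence $V(g_\beta)\le1/\int g_\beta$, which tends to $1/E(S^{-1})$ as $\beta\to0$. $\blacksquare$
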